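# Jamming on Convex Functions of Linear Growth: the FR Method versus a Modified PRP Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the unrestarted Fletcher–Reeves (FR) method with the modified Polak–Ribière–Polyak (MPRP) method of Zhang, Zheng and Zhang on individual objectives. The objectives are $C^3$, with a positive definite Hessian and a minimizer. The distance $R$ to the minimizer after the common first step is assumed large. For exact line searches we prove: (1) a jammed run of any conjugate gradient method with nonnegative parameters follows a geodesic of a level surface, and a sufficiently deep FR jam is permanent; (2) on every objective with Lipschitz gradient that stays within a constant of a cone without sharp edges, FR needs $\Omega(R\log(1/\varepsilon))$ iterations to reach accuracy $\varepsilon$, while MPRP needs $O(R+\log(1/\varepsilon))$; (3) if the level sets are also uniformly round, the counts are $\Theta(R^2\log(1/\varepsilon))$ and $O(\log(R/\varepsilon))$. Case (2) includes logistic regression on large nonseparable samples from a bounded distribution with a density. In case (3), an exponential gap remains under sufficiently accurate strong Wolfe searches.

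*Keywords:* conjugate gradient method; jamming; geodesic; line search; rate of convergence

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is smooth with gradient $g$. A conjugate gradient method computes
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{1.2}$$
With $y_{k-1}=g_k-g_{k-1}$, two classical parameters are
$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.\tag{1.3}$$
The step is *exact* if it minimizes $f$ along $d_k$. It is a *Wolfe* step if
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.4}$$
where $0<\delta<\sigma<1$. It is a *strong Wolfe* step if also $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

Zhang, Zheng and Zhang [1] introduced a parameter related to that of Wei, Yao and Liu [2]. In terms of the angle $\phi_k$ between $g_k$ and $g_{k-1}$, we write it as
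$$\beta_k^{MPRP}=\frac{\mu_1\|g_k\|^2\,(1-|\cos\phi_k|\cos\phi_k)}{\mu_2|g_k^Td_{k-1}|+\mu_3\|g_{k-1}\|^2},\qquad \mu_1,\mu_3>0,\quad\mu_2>2\mu_1.\tag{1.5}$$
They proved $\liminf\|g_k\|=0$. The same is known for FR with exact steps [3] and with strong Wolfe steps for $\sigma<1/2$ [4], so such theorems cannot tell the methods apart.

The reason for preferring formulas like (1.5) is *jamming*: FR often takes long runs of tiny steps, during which the angle $\theta_k$ between $d_k$ and $-g_k$ is close to $\pi/2$. Powell [5] showed that FR with exact steps keeps $\theta_k$ constant on $\frac12\|x\|^2$ in the plane, whereas PRP turns towards $-g_k$ after a short step. Gilbert and Nocedal [6] formalized the latter behavior as Property (\*), which (1.5) was designed to retain. Linear convergence on quadratics from a wrong first direction is studied in [7, 8]. Worst-case results for strongly convex functions appear in [9, 10], and recent methods still add restarts against jamming [11, 12].

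The slow runs in [5, 7–10] come from a bad direction that is assumed at the outset, or from a specially built function. They leave open on which objectives FR *must* jam from the usual start, what the jam costs, and how much a PRP-type formula gains. We answer these questions for convex functions of linear growth under the assumptions of Section 2. As far as we know, Theorem 3.9 is the first separation of the two kinds of method that holds on every function of a class and from every starting point with large $R$.

Our approach is suggested by (1.5). For exact steps it equals $\beta_k^{FR}$ times a function of an angle alone, so it only rescales the vector $d_k/\|g_k\|^2$, which FR carries forward undamped. In a jam, this vector behaves like the momentum of a particle sliding on a shrinking level surface. For round level sets it is inversely proportional to the size of the surface. As a result, a jam deepens when $f$ grows more slowly than a quadratic and does not form when $f$ grows faster.

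Section 2 gives the algorithm and the assumptions. Section 3 describes the jam and proves the iteration bounds. Section 4 contains examples.

## 2. Preliminaries and Algorithm

Quantities that involve $d_k$ are considered only when $g_k\ne0$. We write
$$f_k=f(x_k),\quad \Delta_k=f_k-f_{k+1},\quad h_k=\|x_{k+1}-x_k\|,\quad u_k=\frac{d_k}{\|d_k\|},$$
$$T_k=\frac{\|d_k\|}{\|g_k\|},\qquad a_k=\frac{\|y_k\|}{\|g_k\|},\qquad \rho=\frac{\mu_1}{\mu_3},\qquad c_0=1-\frac{2\mu_1}{\mu_2}.$$
For exact steps we have $g_k^Td_k=-\|g_k\|^2$ and $T_k=1/\cos\theta_k$, and we put $\sigma=0$.

The lower bound in (2.1) below is the descent property of [1]. Inequality (2.2) is a scale-free form of Property (\*).

**Theorem 2.1** For any step lengths, the MPRP directions satisfy
$$c_0\le T_k\cos\theta_k\le2,\tag{2.1}$$
$$T_{k+1}\le1+\rho a_k^2T_k.\tag{2.2}$$

**Proof** By (1.5), $|\beta_kg_k^Td_{k-1}|\le(2\mu_1/\mu_2)\|g_k\|^2$. This gives (2.1), since $T_k\cos\theta_k=-g_k^Td_k/\|g_k\|^2$. Next,
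$$0\le1-|\cos\phi_{k+1}|\cos\phi_{k+1}\le2(1-\cos\phi_{k+1})\le\frac{\|y_k\|^2}{\|g_k\|\|g_{k+1}\|}.$$
Hence $0\le\beta_{k+1}\le\rho a_k^2\|g_{k+1}\|/\|g_k\|$, and (2.2) follows from (1.2). ∎

**Algorithm 2.2**

- **Step 1:** Choose $x_1$ and one formula for $\beta_k$. Put $d_1=-g_1$ and $k=1$.
- **Step 2:** Stop if $g_k=0$. Otherwise take an exact or Wolfe step to $x_{k+1}$.
- **Step 3:** If $g_{k+1}\neq0$, form $d_{k+1}$ by (1.2). Increase $k$ and return to Step 2.

There are no restarts. The following assumption is in force from now on.

**Assumption 2.3** The function $f$ is $C^3$, its Hessian is positive definite everywhere, and it has a minimizer. We normalize so that the minimizer is $0$ and $f(0)=0$.

We put
$$R=\|x_2\|,\qquad N(\varepsilon)=\min\{k:f_k\le\varepsilon\},\qquad 0<\varepsilon\le\tfrac12.$$
The point $x_2$ does not depend on the formula for $\beta_k$. We measure from $x_2$ because the first step may happen to point at the minimizer.

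The letters $c,C$ denote positive constants. They may depend on $f$, on the parameters in (1.4) and (1.5), and on levels fixed in a statement. They do not depend on $x_1$, $k$ or $\varepsilon$. The notation $X\asymp Y$ means $cY\le X\le CY$.

We use two conditions at infinity.

**Assumption 2.4 (linear growth)**

(i) The gradient is Lipschitz, and $f-F$ is bounded for some convex function $F$ that is positively homogeneous of degree one.

(ii) $F$ has no sharp edges: any two subgradients of $F$ at the same nonzero point have a positive inner product.

Dividing $f(x+sz)\ge f(x)+s\,g(x)^Tz$ by $s\to\infty$ gives $g(x)^Tz\le F(z)$ for all $x,z$. Thus $g$ is bounded, and for some $B\ge1$,
$$f(x)\le x^Tg(x)\le F(x)\le f(x)+B.\tag{2.3}$$
Together with Assumption 2.3, this yields
$$1+f(x)\asymp1+\|x\|,\qquad\|g(x)\|^2\asymp\min\{1,f(x)\}.\tag{2.4}$$

**Assumption 2.5 (round level sets, growth order $q\ge1$)** There is $K$ such that, for $\|x\|\ge1$,
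$$f(x)\ge\|x\|^q/K,\qquad\|\nabla^if(x)\|\le K\|x\|^{q-i}\quad(i=1,2,3),$$
$$|x^Tg(x)-qf(x)|\le K\|x\|^{q-1},\qquad v^T\nabla^2f(x)v\ge\|x\|^{q-2}\|v\|^2/K\quad\text{for }v\perp g(x).$$

For $q=1$ this implies Assumption 2.4. Indeed, for unit $v$ the derivative of $f(sv)/s$ is $O(s^{-2})$, so $F(x)=\lim_{s\to\infty}f(sx)/s$ exists and $f-F$ is bounded. The maps $x\mapsto g(sx)$ are uniformly Lipschitz near each $w\ne0$. Hence $F$ is differentiable at $w$, and $w^T\nabla F(w)=F(w)>0$.

## 3. Convergence analysis

We first relate the length and the effect of a step to its angle.

**Lemma 3.1** Let an exact or Wolfe step be taken along a descent direction $d_k$. Suppose that Assumption 2.5 holds, or that $f_k\le f_+$ for a fixed level $f_+$. Then
$$h_k\asymp\|x_k\|\cos\theta_k,\qquad\Delta_k\asymp f_k\cos^2\theta_k,\qquad a_k\le C\cos\theta_k.\tag{3.1}$$

**Proof** In the first case put $m(x)=(1+\|x\|)^{q-2}$. In the second, only points of a fixed ball occur, and we put $m=1$. Then
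$$f\asymp m\|x\|^2,\qquad\|g\|\asymp m\|x\|,\qquad\|\nabla^2f\|\le Cm,$$
and $\nabla^2f\ge cm$ on $g^\perp$. Let $\psi(h)=f(x_k+hu_k)-f_k$, so that $\psi'(0)=-\|g_k\|\cos\theta_k$.

On $[0,\|x_k\|/2]$ we have $\psi''\le Cm(x_k)$. The condition $\psi'(h_k)\ge\sigma\psi'(0)$ therefore gives $h_k\ge c\|x_k\|\cos\theta_k$. For a Wolfe step, (1.4) then gives $\Delta_k\ge cf_k\cos^2\theta_k$. For an exact step, the same bound follows by evaluating $\psi$ at a small multiple of $\|x_k\|\cos\theta_k$.

Suppose that $\cos\theta_k\le\eta$ and $\|z-x_k\|\le\eta\|x_k\|$, with $\eta$ small. Then $\|g(z)-g_k\|\le C\eta\|g_k\|$, so $u_k$ is within $C\eta$ of $g(z)^\perp$. For a suitable fixed $\eta$, it follows that $\psi''\ge cm(x_k)$ on $[0,\eta\|x_k\|]$. If $\cos\theta_k$ is below a smaller constant $\eta'$, then $\psi$ is positive at a point $C\|x_k\|\cos\theta_k$ of this interval, and by convexity beyond it. This proves the upper bounds for $h_k$ and $a_k$.

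If $\cos\theta_k\ge\eta'$, these bounds hold because $f_{k+1}\le f_k$ implies $\|x_{k+1}\|\le C\|x_k\|$ and $\|g_{k+1}\|\le C\|g_k\|$. Finally, convexity gives $\Delta_k\le h_k\|g_k\|\cos\theta_k$. ∎

The next theorem identifies the path of a jammed run. To leading order, the formula for $\beta_k$ decides only how fast this path is traversed.

**Theorem 3.2** Fix $0<f_-<f_+$, and consider (1.2) with exact steps and any $\beta_k\ge0$. Suppose that $f_-\le f_k\le f_+$ and $\cos\theta_k\le\eta$ for $j\le k\le l$, where $j\ge2$. Let $X(s)$ be the geodesic of the surface $\{f=f_j\}$ with $X(0)=x_j$ and $X'(0)=u_{j-1}$. Then, with $s_k=h_j+\dots+h_{k-1}$,
$$\|x_k-X(s_k)\|+\|u_{k-1}-X'(s_k)\|\le C\eta\,e^{Cs_k}\qquad(j\le k\le l).$$

**Proof** The pair $(X,X')$ is an integral curve of the field
$$Z(x,u)=\Big(u,\;-\frac{u^T\nabla^2f(x)u}{\|g(x)\|^2}\,g(x)\Big),$$
which is Lipschitz on $\{f_-\le f\le f_+,\ \|u\|=1\}$. Since $g_k\perp d_{k-1}$ and $\beta_k\ge0$,
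$$u_k=\sin\theta_k\,u_{k-1}-\cos\theta_k\,g_k/\|g_k\|.\tag{3.2}$$
By Lemma 3.1, $h_k\asymp\cos\theta_k$. Expanding $g_{k+1}^Tu_k=0$ gives
$$\|g_k\|\cos\theta_k=h_k\,u_k^T\nabla^2f(x_k)u_k+O(h_k^2).\tag{3.3}$$
Hence $(x_{k+1},u_k)=(x_k,u_{k-1})+h_kZ(x_k,u_{k-1})+O(h_k^2)$. The error $E_k$ in the statement thus satisfies $E_j=0$ and $E_{k+1}\le(1+Ch_k)E_k+C\eta h_k$. The discrete Gronwall inequality completes the proof. ∎

We now turn to FR. Put $p_k=d_k/\|g_k\|^2$ and $P_k=\|p_k\|$, and write $x_{k+1}=x_k+t_kp_k$. For any step lengths, the FR recursion reads
$$p_{k+1}=p_k-g_{k+1}/\|g_{k+1}\|^2.\tag{3.4}$$
For exact steps it gives the classical relations (see [3])
$$g_k^Tp_k=-1,\qquad P_k^2=\sum_{i\le k}\|g_i\|^{-2},\qquad T_k=\|g_k\|P_k.\tag{3.5}$$

**Lemma 3.3** For constants $b$ and $b'$, let
$$W_k=x_k^Tp_k+b(f_k+b')P_k^2,\qquad V_k=x_{k+1}^Tp_k+b(f_{k+1}+b')P_k^2.$$
Then FR satisfies, for any step lengths,
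$$V_k-W_k=(t_k-b\Delta_k)P_k^2,\tag{3.6}$$
$$W_{k+1}-V_k=b(f_{k+1}+b')(P_{k+1}^2-P_k^2)-\frac{x_{k+1}^Tg_{k+1}}{\|g_{k+1}\|^2}.\tag{3.7}$$
For exact steps, moreover,
$$|t_k-2\Delta_k|\le\tfrac16h_k^3\max_{[x_k,x_{k+1}]}\|\nabla^3f\|.\tag{3.8}$$

**Proof** Substituting $x_{k+1}=x_k+t_kp_k$ and (3.4) gives (3.6) and (3.7). With $\psi$ as in Lemma 3.1, exact steps satisfy $t_k=-h_k\psi'(0)$ and $\psi'(h_k)=0$. So (3.8) is the error bound of the trapezoidal rule for $\int_0^{h_k}\psi'$. ∎

For a quadratic, exact steps and $(b,b')=(2,0)$, we get $W_k=0$, an identity that goes back to Hestenes and Stiefel [13]. The idea of seeking a quantity that stays nearly constant as the surface shrinks comes from the theory of adiabatic invariants [14].

The next theorem extends Powell's observation to general objectives. On $\frac12\|x\|^2$, the quantity in part (ii) equals $2\pi/\cos\theta_k$.

**Theorem 3.4** Fix $0<f_-<f_+$, and let FR use exact steps. Let $j\le k$ and $f_j\le f_+$.

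(i) We have $\cos\theta_k\asymp\cos\theta_j$, however large $k$ is.

(ii) If $n=2$, $f_k\ge f_-$, and $\Lambda(s)$ is the length of the curve $\{f=s\}$, then
$$\left|\frac{\Lambda(f_k)}{\|g_k\|\cos\theta_k}-\frac{\Lambda(f_j)}{\|g_j\|\cos\theta_j}\right|\le C.$$

**Proof** (i) Take $(b,b')=(2,0)$. On $\{f\le f_+\}$ we have $f\asymp\|x\|^2\asymp\|g\|^2$ and $|2f-x^Tg|\le C\|x\|^3$. For $i\ge j$, Lemma 3.1 gives $h_iP_i\le C$. Hence (3.5)–(3.8) give
$$|W_{i+1}-W_i|\le C\sqrt{f_i}.$$
Also $f_iP_i^2\asymp T_i^2$, $|x_i^Tp_i|\le CT_i$ and $T_i\ge1$. So $U_i=W_i+C_1$ satisfies $U_i\asymp T_i^2$ for a suitable constant $C_1$. The $U_i$ are bounded away from zero and have bounded increments, so $U_{i+1}\asymp U_i$. By (3.1),
$$\Big|\log\frac{U_{i+1}}{U_i}\Big|\le\frac{C\sqrt{f_i}}{T_i^2}\le\frac{C\Delta_i}{\sqrt{f_i}}\le C\big(\sqrt{f_i}-\sqrt{f_{i+1}}\big).$$
The right side telescopes, which proves (i).

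(ii) Put $\eta=\cos\theta_j$. By (i), both terms are of order $1/\eta$, so we may assume that $\eta$ is small. By (i) and (3.1), $k-j\le C\eta^{-2}$.

At the point of $\{f=s\}$ whose normal has polar angle $\chi$, let $\nu(\chi,s)$ be the gradient norm and $r(\chi,s)$ the radius of curvature. Both functions are $C^1$. The support function of $\{f\le s\}$ has $s$-derivative $1/\nu$, so Cauchy's perimeter formula gives the second of the identities
$$\Lambda=\int_0^{2\pi}r\,d\chi,\qquad\Lambda'=\int_0^{2\pi}\frac{d\chi}{\nu}.$$
Thus $\frac12(\Lambda/\nu-\Lambda'r)$ is a $C^1$ function with mean zero in $\chi$. Let $H(\chi,s)$ be its integral from $0$ to $\chi$, which is periodic in $\chi$.

For $j<i<k$, put $\omega_i=\pi/2-\theta_i\asymp\eta$. We have $g_{i+1}\perp u_i$, and $a_i$ is small. By (3.2), the orthonormal frame $(u_{i-1},g_i/\|g_i\|)$ therefore turns by $\omega_i$ at step $i$, always in the same sense. We may thus assume that the polar angles of the gradients satisfy $\chi_{i+1}=\chi_i+\omega_i$. From (3.3), (3.4) and (3.8),
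$$\tan\omega_i=\frac1{\nu P_{i-1}},\qquad P_i=\frac{P_{i-1}}{\cos\omega_i},\qquad\Delta_i=\tfrac12\nu r\omega_i^2+O(\eta^3),$$
where $\nu$ and $r$ are evaluated at $(\chi_i,f_i)$. So $M_i=\Lambda(f_i)P_{i-1}$ satisfies
$$M_{i+1}-M_i=\tfrac12\omega_i(\Lambda/\nu-\Lambda'r)+O(\eta^2)=H(\chi_{i+1},f_{i+1})-H(\chi_i,f_i)+O(\eta^2).$$
For $k>j$, summation gives $|M_k-M_{j+1}|\le C$. These two numbers differ from the two terms in (ii) by $O(\eta)$. ∎

Far from the minimizer the depth of a jam does change, and the direction of the change depends on the growth order.

**Theorem 3.5** Let Assumption 2.5 hold, and let FR use exact steps.

(i) If $q<2$, there is $T_0$ such that $T_j\ge T_0$ implies
$$T_k\asymp T_j\Big(\frac{1+\|x_j\|}{1+\|x_k\|}\Big)^{2-q}\qquad\text{for all }k\ge j.\tag{3.9}$$
If in addition $f_j\ge1$, then
$$N(\varepsilon)-j\asymp T_j^2\,\|x_j\|^{4-2q}\log(1/\varepsilon).\tag{3.10}$$

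(ii) If $q>2$, then $T_k\le C$ for all $k$ and all starting points. Hence $N(\varepsilon)\le C\log(R/\varepsilon)$ for $R\ge1$.

**Proof** Take $(b,b')=(2,0)$. On $\{f\ge1\}$ we have $f\asymp\|x\|^q$ and $\|g\|\asymp\|x\|^{q-1}$, so $W_k=2f_kP_k^2(1+O(1/T_k))$. When $T_k$ is large we may therefore define
$$Y_k=\big(W_kP_k^{q-2}f_k^{q-2}\big)^{1/q}\asymp T_k.$$

Suppose that $T_k\ge T_*$ and $f_k\ge f_*$, where $T_*$ and $f_*$ are large constants. Put $\ell_k=\log(f_k/f_{k+1})$ and $\xi_k=(P_{k+1}^2-P_k^2)/P_k^2$. By (3.1) and (3.5), $\ell_k\asymp\xi_k\asymp T_k^{-2}$ and $T_{k+1}\ge T_k/2$. With $e_k=1/T_k+1/\|x_k\|$, Lemma 3.3 and Assumption 2.5 give
$$|V_k-W_k|\le Cf_kP_k^2T_k^{-3},\qquad W_{k+1}-V_k=f_kP_k^2\xi_k\,\big(2-q+O(e_k)\big).$$
Therefore
$$\log\frac{W_{k+1}}{W_k}=\frac{2-q}2\,\xi_k+O(e_k\ell_k),\qquad\log\frac{P_{k+1}}{P_k}=\frac{\xi_k}2+O(\xi_k^2).$$
The leading terms cancel in $W_kP_k^{q-2}$, and we obtain
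$$\log\frac{Y_{k+1}}{Y_k}=\Big(\frac{2-q}q+O(e_k)\Big)\ell_k.\tag{3.11}$$
Fix $T_*$ and $f_*$ so large that $\ell_k\le1$ and the term $O(e_k)$ is at most $\kappa=|2-q|/(2q)$ in modulus.

(i) If $f_j<f_*$, then (3.9) is Theorem 3.4(i). Otherwise, take $T_0$ to be a large multiple of $T_*$. By induction, $Y_k$ increases and $T_k\ge T_*$ as long as $f_k\ge f_*$. More precisely, $Y_k\ge Y_j(f_j/f_k)^\kappa$. Over these indices,
$$\sum e_k\ell_k\le C\sum\big((f_k/f_j)^\kappa+f_k^{-1/q}\big)\ell_k\le C,$$
because these are Riemann sums in the variable $\log f$, with mesh at most 1, of convergent exponential integrals. Summing (3.11) proves (3.9) up to the first index with $f_k<f_*$. Theorem 3.4(i) extends it to all later indices.

After enlarging $T_0$, we have $\ell_k\asymp T_k^{-2}$ and $\ell_k\le1$ for all $k\ge j$. Hence
$$N(\varepsilon)-j\asymp\sum_{j\le k<N(\varepsilon)}T_k^2\ell_k\asymp T_j^2\|x_j\|^{4-2q}\int_\varepsilon^{f_j}(1+s)^{-(4-2q)/q}\,\frac{ds}s.$$
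The integral is of order $\log(1/\varepsilon)$, which gives (3.10).

(ii) We have $T_1=1$, and $T_{k+1}\le CT_k$ by (3.1) and (3.5). Thus every maximal run of indices with $T_k\ge T_*$ and $f_k\ge f_*$ starts with $T_k\le CT_*$. During the run, $Y_k$ decreases by (3.11). So $T_k\le C$ up to the first index with $f_k<f_*$, and afterwards by Theorem 3.4(i). Now (3.1) gives $f_{k+1}\le(1-c)f_k$. ∎

Theorem 3.5(i) assumes that a jam has begun. The next two lemmas show that under linear growth it always does.

**Lemma 3.6** Let Assumption 2.4 hold. There are $\sigma_1,R_1,c>0$ such that $R\ge R_1$ and $|g_2^Tg_1|\le\sigma_1\|g_1\|^2$ imply $F(x_2)-g_1^Tx_2\ge cR$.

**Proof** Otherwise there is a sequence of pairs $(x_1,x_2)$ along which
$$R\to\infty,\qquad x_2/R\to w,\qquad g_1\to v,\qquad g_2\to v',$$
with $v^Tv'=0$ and $F(w)\le v^Tw$. Both $v^Tz$ and $v'^Tz$ are at most $F(z)$ for all $z$. Thus $v^Tw=F(w)$, and (2.3) gives $v'^Tw=F(w)$. So $v$ and $v'$ are orthogonal subgradients of $F$ at $w\ne0$, contrary to Assumption 2.4(ii). ∎

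**Lemma 3.7** Let Assumption 2.4 hold. There are $\sigma_0\in(0,1/4]$ and $R_0$, depending only on $f$, with the following property. Let $R\ge R_0$, and let FR use exact steps, or strong Wolfe steps with $\sigma\le\sigma_0$. Then for every $k$ with $f_k>1$,
$$T_k^2\asymp P_k^2\asymp k,\qquad1+f_{k+1}\ge cR\,k^{-1/(1-3\sigma)}.\tag{3.12}$$

**Proof** All constants in this proof are uniform for $\sigma\le1/4$. Put $\tau_k=-g_k^Tp_k$. As in Al-Baali [4], $\tau_1=1$ and $|\tau_{k+1}-1|\le\sigma\tau_k$, whence $|\tau_k-1|\le\sigma/(1-\sigma)$. By (3.4),
$$P_{k+1}^2-P_k^2=\frac{2\tau_{k+1}-1}{\|g_{k+1}\|^2}\ge\frac{1-3\sigma}{(1-\sigma)\|g_{k+1}\|^2}.\tag{3.13}$$
Since $\|g_k\|\asymp1$ while $f_k>1$, the first part of (3.12) follows.

Take $(b,b')=(1-\sigma,B)$ and $\gamma=3\sigma/(1-3\sigma)$. Convexity gives $\Delta_k\le t_k\tau_k\le t_k/b$, so $V_k\ge W_k$ by (3.6). From (2.3), (3.7) and (3.13), as long as $f_{k+1}>1$,
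$$V_{k+1}\ge V_k-\gamma b(f_{k+1}+B)(P_{k+1}^2-P_k^2).\tag{3.14}$$
By (2.4) we also have
$$V_k=b(f_{k+1}+B)P_k^2\,\big(1+O(k^{-1/2})\big).\tag{3.15}$$

Let $\xi_k=(P_{k+1}^2-P_k^2)/P_k^2$, which is at most $C/k$. Beyond a fixed index $k_0$, relations (3.14) and (3.15) give $V_k>0$ and $V_{k+1}\ge V_k(1-\gamma\xi_k-Ck^{-3/2})$. Consequently
$$V_{k+1}P_{k+1}^{2\gamma}\ge V_kP_k^{2\gamma}(1-Ck^{-3/2}).$$
If $k_0$ is large enough, the product of the last factors is bounded away from zero. Hence $V_k\ge cV_{k_0}k^{-\gamma}$ for $k\ge k_0$.

For the first $k_0$ steps, Lemma 3.6 and (2.3) show that
$$V_1\ge\frac{F(x_2)-g_1^Tx_2-\sigma F(x_2)}{\|g_1\|^2}\ge cR$$
when $\sigma_0$ is small. Each step in (3.14) loses at most $C\sigma R$. After a further decrease of $\sigma_0$, we thus have $V_k\ge cR$ for $k\le k_0$.

So $V_k\ge cRk^{-\gamma}$ whenever $f_k>1$. By (3.15), $V_k\le Ck(1+f_{k+1})$. Since $1+\gamma=1/(1-3\sigma)$, this proves (3.12). ∎

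We now bound the work of MPRP.

**Lemma 3.8** Let MPRP use exact or Wolfe steps, and let $R\ge1$.

(i) Under Assumption 2.4(i), $N(\varepsilon)\le C(R+\log(1/\varepsilon))$.

(ii) Under Assumption 2.5, $N(\varepsilon)\le C(1+\rho)\log(R/\varepsilon)$, where $C$ depends on $\mu_1,\mu_2,\mu_3$ only through $c_0$.

**Proof** (i) A convex function with $L$-Lipschitz gradient satisfies [15, Theorem 2.1.5]
$$f(z)\ge f(x)+g(x)^T(z-x)+\|g(z)-g(x)\|^2/(2L).$$
For an exact step, take $(x,z)=(x_{k+1},x_k)$. For a Wolfe step, take $(x,z)=(x_k,x_{k+1})$ and use (1.4). In both cases $\Delta_k\ge c\|y_k\|^2$.

By (2.4), $a_k\le C$. Also $y_k^Td_k\ge(1-\sigma)c_0\|g_k\|^2$, so $a_kT_k\ge c$. Thus (2.2) gives $T_2\le C$ and $T_{k+1}\le Ca_kT_k$.

Let $3\le l<N(\varepsilon)$. Since $T_l\ge c_0$, the geometric mean of $a_2,\dots,a_{l-1}$ is bounded below. Therefore $\sum_{k=2}^{l-1}a_k^2\ge c(l-2)$.

Define $\Psi(s)=s$ for $s\ge1$ and $\Psi(s)=1+\log s$ for $0<s\le1$. By concavity and (2.4),
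$$\Psi(f_k)-\Psi(f_{k+1})\ge\frac{\Delta_k}{\min\{1,f_k\}}\ge ca_k^2.$$
Summing gives $c(l-2)\le\Psi(f_2)-\Psi(\varepsilon)\le CR+\log(1/\varepsilon)$.

(ii) By (2.1) and (3.1), $a_k\le C/T_k$. So (2.2) becomes $T_{k+1}\le1+C\rho/T_k$. Of any two consecutive indices, one therefore has $T_k^2\le C(1+\rho)$. Using (2.1) and (3.1) again,
$$f_{k+2}\le\Big(1-\frac c{1+\rho}\Big)f_k.$$
The result follows because $f_2\le CR^q$. ∎

With exact steps, the bounds of Lemma 3.8 also hold for PRP and for its nonnegative truncation, without the factor $1+\rho$. One only replaces (2.2) by $T_{k+1}\le1+a_kT_k$, which is immediate from (1.3) and is essentially in [5].

We can now state the main result.

**Theorem 3.9** Let Assumptions 2.3 and 2.4 hold. There are $R_0$ and $\sigma_0>0$, depending only on $f$, such that the following holds for every starting point with $R\ge R_0$ and every $\varepsilon\in(0,1/2]$.

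(i) With exact steps,
$$N_{FR}(\varepsilon)\ge cR\log\frac1\varepsilon,\qquad N_{MPRP}(\varepsilon)\le C\Big(R+\log\frac1\varepsilon\Big).$$

(ii) With exact steps, if Assumption 2.5 holds with $q=1$,
$$N_{FR}(\varepsilon)\asymp R^2\log\frac1\varepsilon,\qquad N_{MPRP}(\varepsilon)\le C\Big(\log R+\log\frac1\varepsilon\Big).$$

(iii) Both MPRP bounds remain valid for all Wolfe steps. For all strong Wolfe steps with $\sigma\le\sigma_0$, we have $N_{FR}(\varepsilon)\ge cR^{1-3\sigma}$.

**Proof** The MPRP bounds are Lemma 3.8. For the FR bounds in (i) and (iii), we may assume that $N_{FR}(\varepsilon)$ is finite. Let $j$ be the last index with $f_j>1$. By (3.12), $j\ge cR^{1-3\sigma}$, which proves (iii).

For exact steps this gives $T_j^2\asymp P_j^2\ge cR$. By convexity and (2.4),
$$\Delta_j\le t_j=h_j/P_j\le Cf_j/\sqrt R\le f_j/2$$
when $R_0$ is large. Hence $1<f_j\le2f_{j+1}\le2$. Theorem 3.4(i) with $f_+=2$ now gives $\cos^2\theta_k\le C/R$ for all $k\ge j$. By (3.1), $f_k\ge(1-C/R)^{k-j}$, and (i) follows.

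For (ii), use (3.12) to choose a fixed index $j\ge2$ such that $f_j>1$ implies $T_j\ge T_0$. If $R_0$ is large, (3.12) shows inductively that $f_k\asymp R$ for $2\le k\le j$. Then $T_j\asymp1$ and $\|x_j\|\asymp R$, and (3.10) with $q=1$ gives the result. ∎

With exact steps, the Dai–Yuan and conjugate descent methods coincide with FR, so (i) and (ii) apply to them as well.

## 4. Examples

In each example the objective is translated and shifted as in Assumption 2.3.

**Example 4.1 (logistic and robust regression)** Consider
$$f(x)=\sum_{i=1}^m\log\big(1+e^{-z_i^Tx}\big)\qquad\text{or}\qquad f(x)=\sum_{i=1}^m\log\cosh(z_i^Tx-b_i).$$
Here $F(x)=\sum\max\{0,-z_i^Tx\}$ or $F(x)=\sum|z_i^Tx|$. Suppose that any $n$ of the $z_i$ are linearly independent, and let $F_{\min}=\min_{\|w\|=1}F(w)$.

At $w\ne0$, at most $n-1$ terms of $F$ are nondifferentiable, so $\partial F(w)$ has diameter at most $2(n-1)\max\|z_i\|$. Its elements have norm at least $F_{\min}$. Hence Assumptions 2.3 and 2.4 hold whenever
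$$F_{\min}>\sqrt2\,(n-1)\max_i\|z_i\|.$$
Now let the $z_i$ be independent samples from a distribution with a density and bounded support, with the origin interior to the convex hull of the support. By the uniform law of large numbers, $F_{\min}/m$ has a positive limit. Almost surely, Theorem 3.9 therefore applies for all large $m$.

A large $R$ is the normal case for a distant start. Let $x_1=sv$, with $\|v\|=1$ and $s\to\infty$. The limit points of $g(sv)$ lie in $\partial F(v)$, so $R\asymp s$ unless this set contains a multiple of $v$. Such a multiple is the point of least norm in a face of the polytope $\partial F(0)$. Only finitely many directions $v$ are therefore exceptional.

**Example 4.2 (smoothed sums of norms)** Let
$$f(x)=\sum_i(1+\|A_ix-b_i\|^2)^{q/2},$$
where $q\ge1$ and each $A_i$ has full column rank. This is the restriction to $s=1$ of the function $\sum(s^2+\|A_ix-sb_i\|^2)^{q/2}$, which is homogeneous of degree $q$ and smooth away from the origin. That gives the growth and derivative bounds in Assumption 2.5, and Euler's identity gives the bound on $x^Tg-qf$.

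At $s=0$ and $x\neq0$, the kernel of the Hessian in $x$ lies in the span of $x$, and $x$ is not orthogonal to the gradient. The last condition of Assumption 2.5 follows by compactness. For $q=1$, Theorem 3.9(ii) applies.

**Example 4.3 (intermediate growth)** Let $f(x)=(1+x^TAx)^{q/2}-1$, with $A$ positive definite and $1<q<2$. Start FR with exact steps at a large multiple of a vector $v$ that is not an eigenvector of $A$. Constants may now depend on $v$.

Take $(b,b')=(q,1)$ and put $\lambda_k=(1+x_{k+1}^TAx_{k+1})/(1+x_k^TAx_k)$. Then
$$x^Tg\le q(f+1),\qquad t_k-q\Delta_k=q(f_k+1)(\lambda_k^{q/2}-\lambda_k)\ge0.$$
As $\|x_1\|\to\infty$, $\lambda_1$ tends to a number in $(0,1)$, so $R\asymp\|x_1\|$. Since $W_1\ge0$, Lemma 3.3 gives $V_k\ge V_1\ge cR^{2-q}$.

If $T_k<T_0$ and $\|x_k\|\ge1$, then $P_k\le C(1+\|x_{k+1}\|)^{1-q}$. Hence $V_k\le C(1+\|x_{k+1}\|)^{2-q}$, which forces $\|x_{k+1}\|\asymp R$. Until $T_k$ reaches $T_0$, the gradient norms are therefore comparable, and (3.5) gives $T_k^2\asymp k$. So $T_0$ is reached after boundedly many steps, and (3.10) yields
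$$N_{FR}(\varepsilon)\asymp R^{4-2q}\log(1/\varepsilon).$$

**Example 4.4 (the ratio $\mu_1/\mu_3$)** Suppose that $f(x)=\frac12\|x\|^2$ on a ball about the origin, and that MPRP with exact steps has an iterate $x_j\ne0$ in this ball, with $j\ge2$. Such runs occur for a radial function that is slightly perturbed outside the ball.

We have $\beta_j>0$, so $\theta_j>0$. For $k\ge j$, we have $\|x_{k+1}\|/\|x_k\|=\cos\phi_{k+1}=\sin\theta_k$. By (1.5), the numbers $\zeta_k=\tan\theta_k$ obey
$$\zeta_{k+1}=\frac{\rho\,\zeta_k}{1+\zeta_k^2}.$$
If $\rho\le1$, they decrease to zero. If $\rho>1$, they converge to $\sqrt{\rho-1}$, because the map has derivative of modulus less than one in the variable $\log\zeta$. Thus
$$f_{k+1}/f_k\to\max\{0,\,1-1/\rho\}.$$
The factor $1+\rho$ in Lemma 3.8(ii) therefore has the correct order. In this example, the choice $\mu_1=\mu_3$ used in the experiments of [1] is the largest ratio that gives superlinear convergence.

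Table 1. Bounds on $N(\varepsilon)$ for exact steps and large $R$

| Objective | FR | MPRP |
|---|---|---|
| Assumption 2.4 | $\Omega(R\log(1/\varepsilon))$ | $O(R+\log(1/\varepsilon))$ |
| Assumption 2.5, $q=1$ | $\Theta(R^2\log(1/\varepsilon))$ | $O(\log(R/\varepsilon))$ |
| Example 4.3, $1<q<2$ | $\Theta(R^{4-2q}\log(1/\varepsilon))$ | $O(\log(R/\varepsilon))$ |
| Assumption 2.5, $q>2$ | $O(\log(R/\varepsilon))$ | $O(\log(R/\varepsilon))$ |

In the first three rows, a distant start adds a one-time cost to MPRP, but it multiplies the cost of every further digit for FR. We do not know whether the powers of $R$ in the first row are sharp. For FR with inexact steps, we have proved only the lower bound of Theorem 3.9(iii), without the factor $\log(1/\varepsilon)$.
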